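# Identification of Partially Observed Linear Models from Heterogeneous Covariances: The Exact Maximum Number of Sources for 21 or More Observed Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When noise variances change across domains, the mixing matrix of a linear model can be identifiable from covariances even though there are more noise terms than observed variables. Adams, Hansen and Zhang proved this for up to $2n-2$ noise terms in general position, where $n$ is the number of observed variables. Generic mixing matrices are known to fail beyond $\binom n2+1$. In this paper, we find the limit over all real mixing matrices, assuming that the matrix of variances has full column rank. For every $n\ge21$, the largest identifiable mixing matrix has exactly $n(n+1)/2-4$ columns. The upper bound comes from the topology of three real quadrics, and the matching matrices are built from nonnegative biquadratic forms. Hence a causal model with an identifiable mixing matrix has at most $\binom n2-4$ latent variables. For $n\ge34$, we construct such a model with $\binom n2-55$ latent variables whose graph and weights are also identified by minimality. Both constructions use special, non-generic coefficients.

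## 1 Introduction

In many applications of causal discovery, the measured variables are driven by a larger number of hidden ones. Adams, Hansen and Zhang [1] identify linear models of this kind in two stages. The first recovers the mixing matrix from the noise terms to the observed variables. The second recovers the sparsest causal graph that generates this matrix. With non-Gaussian noise, the first stage places no limit on the number of noise terms. With heterogeneous variances, their Theorem 1 allows $2n-2$ of them, and they note that its conditions appear not to be necessary.

How far can that theorem be improved? A covariance matrix has $n(n+1)/2$ free entries, but a dimension count suggests that identifiability ends at $\binom n2+1$ noise terms. This is indeed an upper bound for generic real matrices [2], and for the complex version of the problem.

In this work, we show that real matrices can exceed the dimension count by exactly $n-5$, once $n\ge21$. We then turn to the causal graph. The heterogeneous and graphical hypotheses of [1], taken together, allow at most one latent variable. We show that their two-stage approach can identify $\binom n2-O(1)$ latent variables for suitable weights, and no more.

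## 2 Problem setup

Suppose $p$ causal variables follow an acyclic linear model $\mathbf V=\mathbf F\mathbf V+\varepsilon$, and that a subset $\mathcal X$ of $n$ variables is observed. Then $\mathbf X=A\varepsilon$, where the mixing matrix $A\in\mathbb R^{n\times p}$ consists of the observed rows of $(I-\mathbf F)^{-1}$.

In domain $t$, the noise terms are uncorrelated, with variances $S_{t1},\dots,S_{tp}$. Writing $a_i$ for the columns of $A$, we observe
$$\Sigma_t=\sum_{i=1}^pS_{ti}\,a_ia_i^T,\qquad t=1,\dots,T.$$
For centered Gaussian noise, these matrices determine the observed distributions. As in [1], we require that $S$ have positive entries and full column rank. We call such an $S$ **admissible**.

### 2.1 Notation

Put $N=n(n+1)/2$. For vectors, write $x^2=xx^T$ and $x\cdot x'=(xx'^T+x'x^T)/2$. Let $W(A)$ be the span of $a_1^2,\dots,a_p^2$. Zeros of homogeneous equations are real and counted projectively, unless stated otherwise.

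Let $\mathbf 1=(1,1,1)^T$, and let $\mathcal T$ be the four-dimensional space of symmetric $3\times3$ matrices with equal diagonal entries. The matrix
$$J=\tfrac12(I-\mathbf 1\mathbf 1^T)$$
has zero diagonal and eigenvalues $\frac12,\frac12,-1$.

### 2.2 Identification

We call a matrix $A$ with nonzero columns **identifiable** if the following holds for every admissible $S$. Any matrix with at most $p$ columns that produces the same $\Sigma_t$ from admissible variances equals $A$, up to permutation and scaling of columns. This is the conclusion of [1, Theorem 1], with smaller competing models also excluded.

The following is a version of a standard criterion [2, 3].

**Lemma 1.** *$A$ is identifiable if and only if*

*(a) $a_1^2,\dots,a_p^2$ are linearly independent; and*

*(b) every real $x$ with $x^2\in W(A)$ is a multiple of a column of $A$.*

All proofs are in the supplementary material.

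## 3 A necessary bound for identification of $A$

Under (a), the space $W(A)$ is cut out by $N-p$ quadrics. Condition (b) says that these quadrics have exactly $p$ real common zeros. Three quadrics cannot have enough isolated zeros.

**Theorem 1.** *Let $n\ge5$. If $A\in\mathbb R^{n\times p}$ is identifiable, then $p\le N-4$.*

## 4 Identifiable matrices attaining the bound

We now show that four quadrics suffice. They will be the entries of a matrix equation $P(y)=\Phi(v)$ in $\mathcal T$. The left side is positive semidefinite and the right side has nonpositive determinant, so the two can agree only at singular matrices.

### 4.1 Nonnegative forms with many zeros

A quadratic map $P:\mathbb R^m\to\mathcal T$ defines a biquadratic form
$$f(z,y)=z^TP(y)z=y^TG(z)y,\qquad z\in\mathbb R^3.$$
Let $\ell(z)=z_1+z_2+z_3$. Parametrize the line $\Lambda=\{\ell=0\}$ by $z(t)=(1,t,-1-t)$. We write $G(t)$ for $G(z(t))$, and similarly for other functions of $z$.

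We call $P$ **good** if:

1. $f\ge0$ has exactly $m(m+1)/2$ zeros $(z_i,y_i)$ in $\mathbb P^2\times\mathbb P^{m-1}$, all are nondegenerate minima, and no $z_i$ has a zero coordinate;
2. the $y_i^2$ form a basis of the symmetric $m\times m$ matrices; and
3. $\Pi(t)=\det G(t)$ has $2m$ distinct nonreal roots.

A good map can be extended by one variable. Fix distinct reals $t_1,\dots,t_{m+1}\notin\{0,-1\}$, and put $\psi(t)=\prod_j(t-t_j)$. For each root $\theta$ of $\Pi$, let $u_\theta$ span $\ker G(\theta)$. Since the root is simple, $u_\theta^TG'(\theta)u_\theta\ne0$. Define $\beta_\theta$ and $\xi$ by
$$\beta_\theta^2\,u_\theta^TG'(\theta)u_\theta=-\frac{\psi(\theta)^2}{\Pi'(\theta)},\qquad \xi(t)=\sum_\theta\frac{\beta_\theta u_\theta}{t-\theta}.\tag{1}$$
We make conjugate choices at conjugate roots, so that $\xi$ is real. One sign is free for each conjugate pair.

**Lemma 2.** *Let $P$ be good. For every choice of signs in (1), there are good maps on $\mathbb R^{m+1}$ whose zeros are arbitrarily close to*
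$$\big(z_i,(y_i,0)\big)\quad\text{and}\quad\big(z(t_j),(-\xi(t_j),1)\big).\tag{2}$$

We need one more property. Put
$$\zeta(z)=\big(z_1z_2z_3,\ z_2z_3(z_2-z_3),\ z_3z_1(z_3-z_1),\ z_1z_2(z_1-z_2)\big).$$
A **relation** of $P$ is a bilinear form $B$ on $\mathbb R^4\times\mathbb R^m$ with $B(\zeta(z_i),y_i)=0$ for all $i$. The sums of squares from which we start have six independent relations. A change of signs in (1) removes them.

**Lemma 3.** *For every $m\ge17$, there is a good map on $\mathbb R^m$ with no nonzero relation.*

### 4.2 Identifiability

For $v=(v_0,v_1,v_2,v_3)$, let
$$X(v)=\begin{pmatrix}v_1&-v_0&v_0\\ v_0&v_2&-v_0\\ -v_0&v_0&v_3\end{pmatrix},\qquad \Phi(v)=X(v)^TJX(v).$$
Then $\det\Phi=-\frac14(\det X)^2$. With indices taken cyclically in $\{1,2,3\}$,
$$\Phi_{kk}=v_0^2,\qquad 2(\Phi_{kk}-\Phi_{k,k+1})=4v_0^2-(v_0-v_k)(v_0+v_{k+1}).\tag{3}$$
If $z$ has no zero coordinate, then $X(v)z=0$ exactly when $v$ is a multiple of $\zeta(z)$.

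Each zero of $f$ gives two solutions $(v_i,\pm y_i)$ of $P(y)=\Phi(v)$. Three further solutions have $y=0$. We perturb the equation to split these three into six, and then to delete the solutions whose squares are redundant.

**Lemma 4.** *Suppose a good map on $\mathbb R^m$ has no nonzero relation, and let $n=m+4$. Then there are four quadrics on $\mathbb R^n$ with exactly $N-4$ common zeros, and the squares of these zeros are linearly independent.*

Take these zeros as the columns of $A$. Every $x$ with $x^2\in W(A)$ is a common zero of the four quadrics, so Lemma 1 applies. With Lemma 3 and Theorem 1, this gives our main result.

**Theorem 2.** *For every $n\ge21$, the maximum number of columns of an identifiable real matrix with $n$ rows is exactly $n(n+1)/2-4$.*

## 5 Identification of $\mathbf F$ with many latent variables

We recall three conditions from [1]. A *bottleneck* from one set of nodes to another is a set meeting every directed path between them, including trivial paths.

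- **Bottleneck condition.** For each node $V$, the child set $\mathrm{Ch}(V)$ is the unique smallest bottleneck from $\mathrm{Ch}(V)$ to $\mathcal X$.
- **Strong non-redundancy.** No latent $L$ has $\mathrm{Ch}(L)\subseteq\mathrm{Ch}(V)\cup\{V\}$ for a node $V\ne L$.
- **Bottleneck faithfulness.** The rank of each submatrix of $A$ is the size of a smallest bottleneck from its column nodes to its row nodes.

By [1, Theorem 3], these conditions imply that $\mathbf F$ is *identified up to trivialities*. That is, it is the unique sparsest model generating $A$ up to column order and scale, apart from relabeling and rescaling latent variables.

Theorem 1 of [1] assumes that any $n$ columns of $A$ are independent. This is nearly incompatible with the graphical conditions.

**Proposition 1.** *If any $n$ columns of $A$ are independent, and the bottleneck and strong non-redundancy conditions hold, then there is at most one latent variable.*

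Identifiability itself is far less restrictive.

**Theorem 3.** *Let $n\ge34$. There is a model with $n$ observed and $\binom n2-55$ latent variables whose mixing matrix is identifiable and which satisfies all three conditions above. No model with $n$ observed variables and an identifiable mixing matrix has more than $\binom n2-4$ latent variables.*

In the construction, each latent variable is a root with twelve observed children, and there are no other edges.

## 6 Relation to existing work

The covariances $\Sigma_t$ form a partially symmetric tensor, so our question concerns uniqueness of an INDSCAL decomposition. Jiang and Sidiropoulos [3] characterize uniqueness of tensor decompositions having one factor of full column rank. De Lathauwer and Castaing [4] use tensor decompositions for underdetermined second-order source separation, and Domanov and De Lathauwer [5] prove generic uniqueness bounds.

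The closest work is that of Wang and Seigal [2]. They show that condition (b) governs independent component analysis with one Gaussian source. By their Theorem 1.9, a generic real matrix satisfies (b) for $p\le\binom n2$ and violates it for $p>\binom n2+1$. The boundary case depends on $n$ modulo 4. They also study special matrices, but their notion of identifiability does not require (a).

To our knowledge, $\binom n2+1$ was the largest known size satisfying both (a) and (b) for large $n$. No argument that also excludes complex competitors can improve on it, since fewer than $n-1$ quadrics have infinitely many complex common zeros. Angelini, Bocci and Chiantini [6] give other examples in which real and complex identifiability differ.

Several of our tools are classical. Theorem 1 reduces to a bound of Degtyarev, Itenberg and Kharlamov [7]. Perturbing sums of squares while controlling their zeros goes back to Hilbert [8], and Buckley and Šivic [9] construct nonnegative biquadratic forms with many zeros. Choosing signs at conjugate roots, as in (1), is familiar from factorizations of semidefinite matrix polynomials [10]. The proof of Theorem 3 uses Rado's theorem [11] and adapts the tangent-space argument behind the trisecant lemma [12].

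## 7 Conclusion and discussions

For $n\ge21$, heterogeneous covariances can identify a real mixing matrix with $n(n+1)/2-4$ columns, and no larger one. Requiring identification of the causal graph as well costs at most an additive constant.

These are population-level statements, and the examples are necessarily non-generic. We have not determined the maximum for all $n\le20$, and the constant 55 is not optimized. The upper bound in Theorem 3 concerns the two-stage approach of [1], in which $A$ is identified before sparsity is used. It does not cover methods that use sparsity to choose among different mixing matrices.

## References

[1] J. Adams, N. R. Hansen, K. Zhang. Identification of partially observed linear causal models: Graphical conditions for the non-Gaussian and heterogeneous cases. NeurIPS, 2021.

[2] K. Wang, A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709.

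[3] T. Jiang, N. D. Sidiropoulos. Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints. IEEE Trans. Signal Process. 52, 2004.

[4] L. De Lathauwer, J. Castaing. Second-order blind identification of underdetermined mixtures. Proc. ICA, 2006.

[5] I. Domanov, L. De Lathauwer. Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL. arXiv:1405.6238.

[6] E. Angelini, C. Bocci, L. Chiantini. Real identifiability vs complex identifiability. arXiv:1608.07197.

[7] A. Degtyarev, I. Itenberg, V. Kharlamov. On the number of components of a complete intersection of real quadrics. arXiv:0806.4077.

[8] B. Reznick. On Hilbert's construction of positive polynomials. arXiv:0707.2156.

[9] A. Buckley, K. Šivic. New examples of extremal positive linear maps. arXiv:1611.09513.

[10] C. Hanselka, R. Sinn. Positive semidefinite univariate matrix polynomials. Math. Z., 2019.

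[11] R. Rado. A theorem on independence relations. Quart. J. Math. 13, 1942.

[12] L. Chiantini, C. Ciliberto. Weakly defective varieties. Trans. Amer. Math. Soc. 354, 2002.

---

# Supplementary Material: Proofs

## S.1 Proof of Lemma 1

Suppose (a) and (b) hold. The $\Sigma_t$ span the $p$-dimensional space $W=W(A)$. The squares of a competing matrix span a space containing $W$. There are at most $p$ of them, so they form a basis of $W$. Now apply (b).

Suppose (a) fails. Choose a proper subset of the squares that is a basis of $W$. Its open positive cone lies in the interior of the cone generated by all the squares. Hence a nonempty open set of positive variance vectors gives covariances in the smaller cone. Take $p$ independent such vectors as the rows of $S$. The resulting $\Sigma_t$ span $W$, so they have an admissible representation with fewer columns.

Finally, suppose (a) holds and $x$ violates (b). The expansion of $x^2$ has a positive coefficient on some $a_i^2$, since its trace is positive. Replacing $a_i^2$ by $x^2$ gives a second basis. The open positive cones of both bases contain $x^2+c\sum_{j\ne i}a_j^2$ for large $c$. Any $p$ independent matrices in their intersection have two different admissible representations. $\square$

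## S.2 Proof of Theorem 1

We use [7, Theorem 1.1.1]: a regular complete intersection of three real quadrics in $\mathbb P^d$, $d\ge4$, has at most $\frac32k(k-1)+2$ real components, where $k=\lfloor d/2\rfloor+1$. For $d=n-1$, this is at most $\frac38(n^2-1)+2$.

Suppose $p\ge N-3$, and keep $N-3$ of the columns. By Lemma 1, the span of their squares is cut out by three quadrics with finitely many real zeros. Surround the retained columns by disjoint closed balls in $\mathbb P^{n-1}$ whose boundaries contain no zero.

Consider configurations of $N-3$ vectors whose squares are independent and whose three annihilating quadrics define a regular complete intersection. They form a Zariski open set. This set is nonempty over $\mathbb C$. Indeed, the ideal of a regular complete intersection of three quadrics contains no further quadric, so the squares of its points span a space of dimension $N-3$. Such configurations are therefore dense among real configurations.

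Move the retained columns slightly to such a configuration. The three quadrics vary continuously, so they still have no zero on the boundaries of the balls. They have a zero inside each ball. Hence
$$N-3\le\tfrac38(n^2-1)+2.$$
This says $n^2+4n\le37$, which is false for $n\ge5$. $\square$

## S.3 Proof of Lemma 2

We use the following elementary fact here and in Section S.5:

$(*)$ *A symmetric $3\times3$ matrix with zero diagonal that annihilates a vector with no zero coordinate is zero.*

It shows that property 1 of a good map forces $G$ to be positive definite on $\Lambda$. Indeed, if $z_i\in\Lambda$, then $(*)$ gives $P(y_i)=P(y_i)_{11}\mathbf 1\mathbf 1^T$. Then $f(\cdot,y_i)$ vanishes on all of $\Lambda$, a contradiction.

**Extension on the line.** Put $b=G\xi$ and $\alpha=\xi^TG\xi+\psi^2/\Pi$. The vector $b$ has no poles, because $G(\theta)u_\theta=0$. The function $\xi^TG\xi$ has simple poles with residues $\beta_\theta^2u_\theta^TG'(\theta)u_\theta$, so $\alpha$ has no poles by (1). Their growth at infinity shows that both are polynomials of degree at most two. The matrix
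$$\hat G=\begin{pmatrix}G&b\\ b^T&\alpha\end{pmatrix}$$
satisfies, for $\hat y=(y,\eta)$,
$$\hat y^T\hat G\hat y=(y+\eta\xi)^TG(y+\eta\xi)+\eta^2\psi^2/\Pi,\qquad\det\hat G=\psi^2.\tag{4}$$
Thus $\hat G(t)$ is semidefinite, and its $t^2$-coefficient $C$ is positive definite. The kernel of $\hat G(t_j)$ is spanned by $k_j=(-\xi(t_j),1)$.

The $k_j$ are independent. To see this, note that
$$k_i^T\hat G(t)k_j=(k_i^TCk_j)(t-t_i)(t-t_j),$$
where the case $i=j$ uses nonnegativity. If $\sum c_ik_i=0$, it follows that $(\sum c_it_ik_i)^TCk_j=0$ for every $j$, so $\sum c_it_ik_i=0$. Iterating and using the Vandermonde matrix gives $c=0$. Consequently, the squares of the vectors $(y_i,0)$ and $k_j$ form a basis of the symmetric matrices of order $m+1$.

**Extension to the plane.** Restricting forms $z^TEz$, $E\in\mathcal T$, to $\Lambda$ has kernel $\mathbb R\ell^2$. Every polynomial in $t$ of degree at most two therefore extends to such a form. Extend $b$ and $\alpha$ in this way to obtain $\hat G(z)$. For a symmetric matrix $H$, put
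$$f_{\epsilon,H}(z,\hat y)=\epsilon^{-2}\ell(z)^2\eta^2+\hat y^T\big(\hat G(z)+|z|^2H\big)\hat y.$$
This form comes from a $\mathcal T$-valued quadratic map. It extends smoothly to $(\epsilon,H)=(0,0)$ in two sets of coordinates.

- Put $\eta=\epsilon\eta'$. The limit is $\ell(z)^2\eta'^2+f(z,y)$. It has nondegenerate zeros at $(z_i,(y_i,0))$, since $\ell(z_i)\neq0$.
- Put $\eta=1$ and $z=z(t)+\epsilon s\mathbf 1/3$. The limit is $s^2+\hat y^T\hat G(t)\hat y$. By (4), it has nondegenerate zeros at $s=0$, $t=t_j$, $\hat y=k_j$.

Each of these minima persists for small $(\epsilon,H)$. The derivative of its value with respect to $H$ is a positive multiple of $(y_i,0)^2$ or $k_j^2$. These matrices form a basis. The implicit function theorem therefore gives $H(\epsilon)\to0$ making all the minimum values zero.

For small $\epsilon$, no other point has $f_{\epsilon,H(\epsilon)}\le0$. Otherwise, take a sequence of such points with $\epsilon\to0$, normalized by $|z|=|(y,\eta')|=1$. A subsequence converges to a zero of $\ell^2\eta'^2+f$. There are two cases.

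- The limit is some $(z_i,(y_i,0))$. This contradicts local uniqueness of that minimum.
- The limit has $y=0$ and $z\in\Lambda$. Renormalize so that $\eta=1$. Since $G$ is uniformly positive definite near $\Lambda$, both $y$ and $\ell(z)/\epsilon$ stay bounded. By (4) and the definiteness of $C$, a further subsequence converges to one of the minima in the second coordinates. This gives the same contradiction.

Properties 1 and 2 follow. On $\Lambda$, the new determinant tends to $\psi^2$. It has no real roots, by the consequence of $(*)$ above. Each double root $t_j$ therefore splits into a nonreal conjugate pair, which proves property 3. $\square$

## S.4 Proof of Lemma 3

**Step 1: Relations after an extension.** The dimension of the space of relations cannot increase under a small movement of the zeros. It therefore suffices to examine the points (2). A relation for these points has the form $B(v,y)+b_0(v)\eta$, where $B$ is a relation of $P$ and
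$$R(t)=B(\zeta(t),\xi(t))-b_0(\zeta(t))\tag{5}$$
vanishes at $t_1,\dots,t_{m+1}$.

The components of $\zeta(t)$ form a basis of the polynomials of degree at most three. Thus the relations with $B=0$ have dimension $\max(0,3-m)$. An extension can therefore be chosen to increase the dimension by at most this amount. In particular, it suffices to prove the lemma for $m=17$.

**Step 2: Sums of squares.** Say that $P$ has *Gram type* if, after a linear change of $y$,
$$f(z,y)=|L(z)y|^2,\qquad L(z)=z_1L_1+z_2L_2+z_3L_3,$$
where each $L_k\in\mathbb R^{(m+1)\times m}$ has orthonormal columns. Nondegenerate zeros of $f$ are then the transversal solutions of $L(z)y=0$. Let $\Delta(z)$ be the vector of signed maximal minors of $L(z)$, so that $\Delta^TL=0$ and $\Delta^T\Delta=\det G$.

Suppose $P$ is good and of Gram type. At a root $\theta$ of $\Pi$ we have $\Delta(\theta)\ne0$, since the root is simple. We may therefore normalize $u_\theta$ by $L(\theta)u_\theta=\Delta(\theta)$. At $\theta$,
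$$u_\theta^TG'u_\theta=2\Delta^TL'u_\theta=-2\Delta'^T\Delta=-\Pi'.$$
So (1) reads $\beta_\theta=\sigma_\theta\psi(\theta)/\Pi'(\theta)$, with $\sigma_\theta=\sigma_{\bar\theta}=\pm1$.

If all $\sigma_\theta=1$, the extension can be chosen of Gram type. In this case $s=L\xi-\psi\Delta/\Pi$ has no poles and has degree at most one. On $\Lambda$ it satisfies $[L,s]^T[L,s]=\hat G$. Extend it to a linear function $s(z)=\sum z_ks_k$, and set
$$L_k^\epsilon=\exp\begin{pmatrix}0&\epsilon s_k\\-\epsilon s_k^T&0\end{pmatrix}\begin{pmatrix}L_k&0\\0&1\end{pmatrix}.$$
These matrices have orthonormal columns. Dividing the last column of $L^\epsilon(z)$ by $\epsilon$ gives
$$\begin{pmatrix}L(z)+O(\epsilon^2)&s(z)+O(\epsilon^2)\\ O(\epsilon)&\ell(z)/\epsilon+O(\epsilon)\end{pmatrix}.\tag{6}$$
After its last row is multiplied by $\epsilon$, this converges to $\left(\begin{smallmatrix}L&s\\0&\ell\end{smallmatrix}\right)$.

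The solutions of the limiting system are exactly the points (2). They are transversal, because $\ell(z_i)\ne0$ and $\det[L,s]=\pm\psi$ has simple roots on $\Lambda$. By compactness, (6) has one solution near each of them and no others. Its Gram matrix on $\Lambda$ tends to $\hat G$, so property 3 follows as before.

Start from the empty map, with $m=0$ and $\Pi=\Delta=1$. Sixteen extensions give a good map of Gram type on $\mathbb R^{16}$. By Step 1, its relations have dimension at most $3+2+1=6$. These properties persist under small changes of the triple $(L_1,L_2,L_3)$.

**Step 3: The six relations.** Let $q$ range over the six points $e_k$ and $e_i+e_j$ ($i<j$) of $\mathbb R^3$. The components of $\zeta$ span the cubics vanishing at these points. The quadratics
$$\varphi_{e_k}=z_k(2z_k-\ell),\qquad\varphi_{e_i+e_j}=z_iz_j$$
each vanish at the five points other than their own. Hence
$$B_q(\zeta(z),y)=\varphi_q(z)\,\Delta(q)^TL(z)y$$
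defines a bilinear form $B_q$, which is a relation. Moreover,
$$B_q(\zeta(\theta),u_\theta)=U_q(\theta),\qquad U_q(t):=\varphi_q(t)\,\Delta(q)^T\Delta(t),\qquad\deg U_q\le18.$$

We claim that the six polynomials $U_q$ are independent for a dense set of triples. The triples form the connected analytic manifold $SO(17)^3$, so one example suffices.

Identify $\mathbb R^{16}$ with $\mathbb C^8$, and let $e$ be the real vector corresponding to $(1,\dots,1)\in\mathbb C^8$. For generic unit complex numbers $a_h,b_h$, take
$$L_1=\begin{pmatrix}(I-\epsilon^2ee^T)^{1/2}\\-\epsilon e^T\end{pmatrix},\quad L_2=\begin{pmatrix}\operatorname{diag}(a_h)\\0\end{pmatrix},\quad L_3=\begin{pmatrix}\operatorname{diag}(b_h)\\0\end{pmatrix}.$$
Put $\rho_h(z)=z_1+a_hz_2+b_hz_3$, and let $\bar\rho_h$ have the conjugate coefficients. Rescale $\Delta$ to have last coordinate one, which does not affect independence. Its other coordinates are then $\epsilon z_1/\bar\rho_h(z)+O(\epsilon^3)$.

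For the three points with $q_1=0$, the rescaled $U_q$ equals $\varphi_q(t)$ exactly. These three functions span the polynomials of degree at most two. For the other three points,
$$\epsilon^{-2}(U_q-\varphi_q)\longrightarrow\varphi_q(t)\sum_h\operatorname{Re}\frac1{\rho_h(q)\bar\rho_h(t)}.$$
The roots of the $\rho_h(t)$ and $\bar\rho_h(t)$ are all distinct. Suppose a combination of the three limits, with coefficients $c_1,c_2,c_3$, is a polynomial. Its residues at the roots of the $\bar\rho_h$ vanish, which gives
$$2c_1(\bar b_h-\bar a_h)+c_2\frac{1-\bar b_h}{1+a_h}+c_3\frac{\bar a_h-1}{1+b_h}=0\qquad(h=1,\dots,8).$$
The three coefficient functions of $(a_h,b_h)$ are independent, as one sees by letting $a_h\to-1$ or $b_h\to-1$. Generic choices therefore force $c=0$. This proves the claim for small $\epsilon$.

Perturb the map from Step 2 so that its $U_q$ are independent. Since $\Pi$ has $32>18$ roots, the $B_q$ are independent too. They therefore span all relations.

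**Step 4: Changing signs.** Choose at most six conjugate pairs of roots such that no nonzero combination of the $U_q$ vanishes on all of them. Set $\sigma_\theta=-1$ on these pairs and $\sigma_\theta=1$ elsewhere.

Consider a relation for the resulting points (2). Write $B=\sum c_qB_q$ and $U_c=\sum c_qU_q$. In (5), $\Pi R$ is a polynomial of degree at most $35$ that is divisible by $\psi$. So $\Pi R=\psi U$ with $\deg U\le18$. Evaluating at the roots of $\Pi$ gives
$$U(\theta)=\sigma_\theta U_c(\theta).$$
Thus $U-U_c$ has at least $32-12=20$ roots, and $U=U_c$. It follows that $U_c$ vanishes on the chosen pairs, so $c=0$. Then $b_0=0$ by Step 1. Lemma 2 now gives a good map on $\mathbb R^{17}$ with no nonzero relation. $\square$

## S.5 Proof of Lemma 4

Call a zero $x$ of a quadratic map $Q:\mathbb R^n\to\mathcal T$ **solitary** if $DQ(x)$ has rank three and some functional $\lambda$ annihilating its image makes $\lambda\circ Q$ positive on $\ker DQ(x)\setminus\mathbb Rx$. Equivalently, three of the equations define a manifold near $x$ in projective space, on which the fourth has a nondegenerate extremum.

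For $Q'$ near $Q$, this extremum persists. Its value is a smooth function $h_x(Q')$, whose derivative at $Q$ in direction $E$ is $\lambda(E(x))$, up to a positive factor. If $h_x(Q')=0$, there is exactly one nearby zero, and it is solitary. If $h_x(Q')>0$, there is none.

**Step 1: The zeros of $Q(v,y)=P(y)-\Phi(v)$.** By (3), the zeros with $y=0$ are the three points where only one of $v_1,v_2,v_3$ is nonzero and $v_0=0$.

At a zero with $y\ne0$, we have $\det P(y)\ge0\ge\det\Phi(v)$, so both determinants vanish. After scaling, $y=y_i$ for some $i$. Since the zeros of $f$ are isolated, $\ker P(y_i)=\mathbb Rz_i$. The singular matrix $X(v)$ must annihilate $z_i$, so $v$ is a multiple of $\zeta(z_i)$.

Let $v^{(i)}$ be such a multiple with $v_0^2=P(y_i)_{11}$. Then $(*)$ gives $P(y_i)=\Phi(v^{(i)})$. Hence the zeros with $y\ne0$ are exactly $(v^{(i)},\pm y_i)$.

**Step 2: The zeros with $y\neq0$ are solitary.** Drop the index $i$, and put $\lambda(E)=z^TEz$. Let $\dot P,\dot\Phi,\dot X$ denote derivatives in a direction $(\dot v,\dot y)$. We have $\lambda(\dot P)=0$ because $f$ is minimal, and $\lambda(\dot\Phi)=0$ because $Xz=0$.

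Differentiating $\Phi(\zeta(z))z=0$ shows that the derivative of $\Phi\circ\zeta$ can vanish only in direction $z$. By homogeneity, it does not vanish there either. So $DQ$ has rank three.

Now suppose $\dot P=\dot\Phi$. The form $J$ is positive definite on the two-dimensional range of $X$. We can therefore write $\dot Xz=-X\dot z+e$ for some $\dot z$, where $X^TJe=0$, and $e^TJe<0$ unless $e=0$. Then $\dot Pz=\dot\Phi z=-P\dot z$, and
$$\lambda(Q(\dot v,\dot y))=\big[f(z,\dot y)-\dot z^TP\dot z\big]-e^TJe.$$
The bracket is the coefficient of $s^2$ in $f(z+s\dot z,y+s\dot y)$. So the expression is nonnegative, and vanishes only if $\dot z\in\mathbb Rz$, $\dot y\in\mathbb Ry$ and $e=0$. In that case $\dot Xz=0$, so $\dot v\in\mathbb Rv$. The equation $\dot P=\dot\Phi$ then gives $(\dot v,\dot y)\in\mathbb R(v,y)$.

**Step 3: Splitting the other three zeros.** For small $\delta>0$, set
$$Q_\delta=Q+\delta|v|^2\mathbf 1\mathbf 1^T+(y^TH_\delta y)I.$$
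The $y_i^2$ form a basis, so the implicit function theorem gives $H_\delta\to0$ for which every zero $(v^{(i)},y_i)$ persists. By symmetry, so does every $(v^{(i)},-y_i)$.

The forms $R_k(y)=f(e_k-e_{k+1},y)$ are positive definite, since $e_k-e_{k+1}\in\Lambda$. By (3), the system $Q_\delta=0$ consists of its diagonal equation and
$$R_k(y)=4v_0^2-(v_0-v_k)(v_0+v_{k+1}),\qquad k=1,2,3.$$
Work near $v=(0,1,0,0)$, $y=0$, in the chart $v_1=1$. The other two points are treated cyclically. The equations for $k=1,3$ give
$$v_0-v_2=\frac{2v_0(1+v_0)-R_1}{1-v_0},\qquad v_0+v_3=\frac{2v_0(1-v_0)+R_3}{1+v_0}.$$
The equation for $k=2$ becomes
$$(1-v_0^2)R_2-2v_0(1-v_0)R_1+2v_0(1+v_0)R_3-R_1R_3=0.\tag{7}$$
On a neighborhood independent of $\delta$, the left side is at least $c|y|^2$ for some $c>0$. So $y=0$.

The diagonal equation now reads $v_0^2=\delta|v|^2$. It has two simple solutions $v_0=\pm\sqrt\delta+O(\delta)$. Both are solitary: three equations determine $v$ as a function of $y$, and (7) has a nondegenerate minimum.

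As $\delta\to0$, the span of the two squares near the $k$-th point tends to the span of $e_k^2$ and $e_k\cdot\tau_k$, where $\tau_k\in\mathbb R^4$ has $v_0$-coordinate one. These six matrices are independent, as their $(0,k)$ and diagonal entries show. So the six new zeros have independent squares. By compactness, $Q_\delta$ has no zeros besides those described.

**Step 4: Deleting redundant zeros.** Keep the notation $(v^{(i)},\pm y_i)$ and $\lambda_i$ for the perturbed zeros and their functionals. For small $\delta$, three open properties persist:

- The $y_i^2$ form a basis.
- The $v^{(i)}\otimes y_i$ span $\mathbb R^4\otimes\mathbb R^m$, since $P$ has no nonzero relation.
- No two $\lambda_i$ are proportional, since the $z_i$ are distinct and $(z_1z_2:z_2z_3:z_3z_1)$ determines each of them.

Choose a set $I$ of $4m$ indices for which the $v^{(i)}\otimes y_i$ form a basis. For a $\mathcal T$-valued bilinear map $O$, put $o_j=\lambda_j(O(v^{(j)},y_j))$.

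We can arrange that $o_j=0$ exactly when $j\in I$. Given $j\notin I$, pick an $i\in I$ that occurs in the expansion of $v^{(j)}\otimes y_j$. Let $O$ send that basis element into $\ker\lambda_i\setminus\ker\lambda_j$, and the other basis elements to zero. A generic combination of these maps works for all $j$. After changing signs of the $y_j$, we may assume $o_j\le0$.

Choose a $\mathcal T$-valued quadratic map $E(y)$ with $\lambda_j(E(y_j))=-o_j$ for all $j$. Retain the six zeros with $y=0$, all $(v^{(j)},y_j)$, and the $(v^{(i)},-y_i)$ with $i\in I$. In direction $E+O$, the derivative of $h_x$ is zero at each retained zero and positive at every other zero.

The squares of the retained zeros are independent. To see this, examine a linear dependence first on the $y\otimes y$ block, then on the $v\otimes y$ block, and last on the $v\otimes v$ block. Their equations $h_x=0$ therefore define a manifold of quadratic maps near $Q_\delta$, to which $E+O$ is tangent. Moving slightly along the manifold in that direction keeps exactly the retained zeros. Their number is
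$$6+\frac{m(m+1)}2+4m=N-4.\qquad\square$$

## S.6 Proof of Proposition 1

The column of a latent variable $L$ is a combination of the columns of its children. Since any $n$ columns are independent, $|\mathrm{Ch}(L)|\ge n$. But $\mathcal X$ is a bottleneck of size $n$ from $\mathrm{Ch}(L)$ to $\mathcal X$. The bottleneck condition thus forces $\mathrm{Ch}(L)=\mathcal X$. Two such latent variables would violate strong non-redundancy. $\square$

## S.7 Proof of Theorem 3

The upper bound is Theorem 1, since $N-n=\binom n2$.

For the construction we use Rado's theorem [11]: a finite family of subspaces has independent representatives if any $k$ of the subspaces together span at least $k$ dimensions. By multilinearity, the representatives can be taken from prescribed spanning sets. When those sets are analytic images of connected manifolds, generic choices work.

**Step 1: The model.** Let $n=m+11$, so $m\ge23$. Write points of $\mathbb R^n$ as $(y,Z,w)\in\mathbb R^m\times\mathbb R^{3\times3}\times\mathbb R^2$. With $u_j=(1,j,j^2)^T$, define the cone
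$$\mathcal C=\Big\{(y,Z,w):\ \sum_{j=1}^m y_j^2\,u_ju_j^T=ZJZ^T\Big\}.$$
Any three $u_j$ are independent. Comparing determinants shows that, on $\mathcal C$, at most two $y_j$ are nonzero and $\det Z=0$. Each $Z$ allows only finitely many $y$. Hence $\dim\mathcal C\le8+2=10$.

Fix $c$ with $c^TJc=1$. The vectors $(e_j,u_jc^T,0)$, the nine matrix units, and the two unit vectors $r_1,r_2$ of the $w$-space all lie in $\mathcal C$. They form a basis, which we use as the observed coordinate system. The observed variables have no children, so these vectors are their mixing columns. The span $\mathcal D$ of their squares is the space of diagonal matrices in this basis.

Introduce a latent root $a=(\{i,j\},1)$ for every pair in $\{1,\dots,m\}$. Introduce another, $a=(\{i,j\},2)$, for every edge of a fixed 22-regular graph on that set. Their number is
$$\binom m2+11m=\binom n2-55.$$
The column of $a=(\{i,j\},h)$ is a generic point
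$$x_a=y_i\,g+y_j\,g'+w\,r_h,\qquad g=(e_i,u_ic_1^T,0),\quad g'=(e_j,u_jc_2^T,0).$$
Here $y_i,y_j,w>0$, and $(c_1,c_2)$ ranges over one connected component of the $J$-orthonormal pairs.

These points form a connected six-dimensional semialgebraic analytic manifold $\mathcal C_a\subset\mathcal C$. The constant 1 and the six coordinates of $c_1,c_2$ are linearly independent functions on it. Its linear span is
$$F_a=\operatorname{span}(e_i,e_j)\oplus K_a,\qquad K_a=\big(\operatorname{span}(u_i,u_j)\otimes\mathbb R^3\big)\oplus\mathbb Rr_h.$$
The plane $\operatorname{span}(u_i,u_j)$ has normal $(ij,-i-j,1)$. It therefore contains no coordinate vector, and any two coordinates are independent on it.

**Step 2: The three conditions.** The children of $a$ are the observed variables indexed by $i$, $j$, the nine matrix units, and $r_h$. These twelve-element sets are distinct, which gives strong non-redundancy. All children are observed, which gives the bottleneck condition.

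For faithfulness, consider a square submatrix of latent columns whose support has a perfect matching. We check Rado's condition for the projections of the $F_a$ to its rows.

- If a subfamily involves two different pairs $\{i,j\}$, then $\sum F_a$ is the full coordinate subspace on the union of its child sets. The matching gives the required dimension.
- Otherwise, the subfamily has at most two members, and their matched coordinates are independent on $\sum F_a$.

So the submatrix is generically nonsingular. The observed columns form an identity matrix, and hence every submatrix of $A$ has rank equal to its maximum matching size. By Menger's theorem, this is the size of a smallest bottleneck.

**Step 3: A rank bound.** Let $U_a=\operatorname{span}\{x^2:x\in\mathcal C_a\}$. We claim that every nonempty set $\mathcal A$ of latent variables satisfies
$$\dim\Big(\big(\mathcal D+\textstyle\sum_{a\in\mathcal A}U_a\big)/\mathcal D\Big)\ge|\mathcal A|+16.\tag{8}$$

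Separating monomials in $y_i,y_j,w$ shows that $U_a$ is spanned by the pairwise products and squares of $g,g',r_h$, as $c_1,c_2$ vary. Let $\pi$ discard the block of a symmetric matrix that involves only $(Z,w)$. Then
$$\pi(U_a)=\operatorname{span}(e_i^2,e_i\cdot e_j,e_j^2)+e_i\cdot K_a+e_j\cdot K_a.$$

Since $c_1$ ranges over a quadric surface, the matrices $g^2$ span nine dimensions, five of which lie in $\ker\pi$. The same holds for $g'^2$. The products $g\cdot r_h$ and $g'\cdot r_h$ each give three more dimensions in $\ker\pi$. These sixteen dimensions meet $\mathcal D$ trivially, because $\operatorname{span}(u_i,u_j)\otimes\mathbb R^3$ contains no matrix unit.

Let $\kappa_j$ be the dimension of the sum of the $K_a$ over those $a\in\mathcal A$ whose pair contains $j$. The left side of (8) is thus at least
$$\#\{\text{pairs used by }\mathcal A\}+\sum_j\kappa_j+16.$$
Let $d_j\le22$ count the pairs containing $j$ that $\mathcal A$ uses twice. If $d_j=1$ then $\kappa_j\ge8$, and if $d_j\ge2$ then $\kappa_j=11$. So $\sum\kappa_j\ge\sum d_j/2$, which is the number of pairs used twice. This proves (8).

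**Step 4: Tangent directions.** Let $T_a$ be the tangent space of $\mathcal C_a$ at $x_a$. For $a\ne b$, put $T_{ab}=x_a\cdot T_a+x_b\cdot T_b$. We show that it has dimension 12 modulo $\mathcal D$.

Suppose $x_a\cdot\tau+x_b\cdot\tau'=D\in\mathcal D$. The range of $D$ is a coordinate subspace of dimension at most four. By Step 2, every nonzero combination of $x_a,x_b$ has at least eight nonzero coordinates. So the range of $D$ meets $\operatorname{span}(x_a,x_b)$ trivially, and every covector on that range extends to one annihilating $x_a$ and $x_b$. The quadratic form $D$ vanishes on such covectors, so $D=0$. Unique factorization then gives $\tau\in\mathbb Rx_b$. As $x_b\notin F_a$, we obtain $\tau=\tau'=0$.

By (8) and Rado's theorem, the remaining latent squares are generically independent modulo $\mathcal D+T_{ab}$. Since $x_a^2,x_b^2\in T_{ab}$, condition (a) holds, and
$$\dim\big((W(A)+T_{ab})/W(A)\big)=10\qquad\text{for all }a\ne b.\tag{9}$$

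**Step 5: Condition (b).** Suppose a unit vector $x$ violates (b). The equations of $\mathcal C$ are linear in $x^2$, so $x\in\mathcal C$. Write
$$x^2=\sum_a\omega_ax_a^2+D,\qquad D\in\mathcal D.$$
At least two $\omega_a$ are nonzero. If none were, $x$ would be a multiple of an observed column. If only one were, comparing off-diagonal entries would give $x\in\mathbb Rx_a$, since $x_a$ has at least three nonzero coordinates.

The choices of columns violating (b) form a semialgebraic subset of $\prod_a\mathcal C_a$. Suppose it has nonempty interior. By semialgebraic selection, there is an open subset on which (a) and (9) hold, $x$ depends smoothly on the columns, and $\omega_a\omega_b\ne0$ for fixed $a\ne b$. Moving $x_a,x_b$ in directions $\tau,\tau'$ gives
$$x\cdot\dot x\equiv\omega_a\,x_a\cdot\tau+\omega_b\,x_b\cdot\tau'\pmod{W(A)}.$$
By (9), the right side ranges over ten dimensions. But $x$ stays among the unit vectors of $\mathcal C$, a set of dimension at most nine. So the left side ranges over at most nine dimensions, a contradiction.

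Hence (b) holds for generic columns in the $\mathcal C_a$, and Lemma 1 completes the proof. $\square$
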